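# How Storage Limits the Convergence Order of Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1977 Gay proved that Broyden's method for $n$ nonlinear equations converges $2n$-step Q-quadratically, which gives order at least $2^{1/(2n)}$ per function evaluation. We ask how far this order can be raised by a method that keeps $M$ real numbers between evaluations. We allow arbitrary semialgebraic rules, but require that no step increase the error by more than a constant factor. Order is measured uniformly over problems with bounded second derivatives whose Jacobians at the root range over an open set. We show that the order $\rho$ per evaluation must satisfy $\rho+\rho^2+\cdots+\rho^n\le M+2n$. Starting from a member of Broyden's family, we then construct methods that come close to this bound for generic Jacobians. For $4n\le M\le n^2$, the best possible value of $n\ln\rho$ is $\ln(M/n)+O(\ln\ln(M/n))$.

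## Contents

1. Introduction
2. A Bound on the Order in Terms of Storage
3. Local Convergence of a Perturbed Secant Method
4. Concluding Remarks
5. References

## 1. Introduction

In 1977 Gay [1977] studied the rank-one methods of Broyden [1965] for finding a zero $x^*$ of $f:\mathbb R^n\to\mathbb R^n$. These take the form

$$x_{k+1}=x_k-H_kf(x_k),\qquad H_{k+1}=H_k+(s_k-H_ky_k)v_k^T,$$

where $s_k=x_{k+1}-x_k$, $y_k=f(x_{k+1})-f(x_k)$, and $v_k^Ty_k=1$. He proved that every admissible choice of the $v_k$ solves a nonsingular linear system within $2n$ steps. He deduced that Broyden's good method is locally $2n$-step Q-quadratically convergent. Its efficiency in the sense of Brent [1973], the logarithm of the order per evaluation of $f$, is therefore at least $(\ln 2)/(2n)$.

The good method stores a full matrix. Gay's termination theorem, however, also covers the case in which $H_0=I$ and all $v_k$ are parallel to a fixed vector $P$. Then $H_k=I+c_kP^T$, and $O(n)$ numbers suffice. This suggests that an efficiency proportional to $1/n$ needs very little storage, and it raises the question of what more storage can buy.

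To state the question precisely, we define a *method with storage $M$* to be an iteration

(1.1a) $\quad z_0=Z(x_0)\in\mathbb R^M$;

(1.1b) $\quad x_k=X_k(z_k)$;

(1.1c) $\quad z_{k+1}=Z_k(z_k,f(x_k))\in\mathbb R^M$,

where $X_0(Z(x))=x$ and the maps $Z,X_k,Z_k$ are semialgebraic. Thus a step may use any fixed finite number of arithmetic operations, root extractions and comparisons, with unlimited workspace. The rules may be discontinuous and may depend on $k$. Some restriction on them is needed, since arbitrary maps could encode a matrix in one real number.

Let $e_k=\|x_k-x^*\|$, in the Euclidean norm. We say that the method has *$T$-step order $p$* on a class of problems $(f,x^*)$ if there are $\gamma,\eta>0$ such that, for every problem in the class, $e_0\le\eta$ implies

(1.2a) $\quad e_{k+1}\le\gamma e_k$ for $0\le k<T$, and

(1.2b) $\quad e_T\le\gamma e_0^{\,p}$.

Its *order per evaluation* is then $p^{1/T}$. Since $T$ is arbitrary, this covers methods that never restart. Condition (1.2a) holds for quasi-Newton methods with bounded $H_k$. It also holds if one adds finite-difference evaluations whose increments are a small multiple of the residual norm.

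For an integer $r\ge2$ and a nonempty open set $\Omega$ of nonsingular matrices, let $\mathcal F_r(\Omega)$ be the class of problems in which $f\in C^\infty$, $f(x^*)=0$, $f'(x^*)\in\Omega$, and the derivatives of $f$ of orders $2,\dots,r$ have norm at most 1 everywhere.

Much is known about methods that store a full matrix. Brent [1973] computed the efficiencies of several; for Shamanskii's method the efficiency is asymptotic to $(\ln n)/n$. The secant method of Wolfe [1959] has R-order at least the positive root of $\rho^n(\rho-1)=1$ when its steps are uniformly independent [Ortega & Rheinboldt, 1970]. Griewank, Schlenkrich, and Walther [2006] obtained this order without the independence assumption, using adjoint information. Mannel [2021] sharpened Gay's theorem for partly linear systems. With limited storage, the method IDR($s$) [Wesseling & Sonneveld, 1980; Sonneveld & van Gijzen, 2008] solves generic linear systems using $O(s)$ vectors and about $n+n/s$ products.

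In the other direction, Brent, Winograd, and Wolfe [1973] bounded the order of iterations for one equation. Dereziński, Epperly, and Meyer [2026] showed that linear systems can require $n$ products when the transpose is unavailable. Neither result restricts storage. Marsden, Sharan, Sidford, and Valiant [2022] proved a tradeoff between bits of memory and queries for nonsmooth convex minimization. We know of no published bound on the order of convergence in terms of storage.

In Section 2 we show that the order $\rho$ per evaluation on $\mathcal F_r(\Omega)$ of any method with storage $M$ satisfies

$$\rho+\rho^2+\cdots+\rho^n\le(r-1)M+rn.$$

In Section 3 we construct methods that, for generic Jacobians, attain the resulting bound on efficiency asymptotically as $M/n\to\infty$ with $M\le n^2$. The simplest stores $2n+2$ numbers and has order greater than $2^{1/(2n)}$. Section 4 discusses what these results settle and what they leave open.

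## 2. A Bound on the Order in Terms of Storage

Suppose all points evaluated so far lie well outside a ball of radius $\delta$ about the root. Inside the ball we may still change the Jacobian by about $\delta^{r-1}$ and move the root by about $\delta^r$. We shall show that $M$ stored numbers then cannot make the product of the next $n$ errors smaller than a multiple of $\delta^{(r-1)M+rn}$. The theorem follows by repeating this construction in nested balls.

We use the following standard facts [Bochnak, Coste, & Roy, 1998]. Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic set of positive measure has interior points. A semialgebraic map on an open set is $C^1$ off a nowhere dense semialgebraic set. For nonempty semialgebraic $\Sigma$, we have $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$. Finally, a semialgebraic function of $h>0$ either vanishes for small $h$ or is asymptotic to $ch^\alpha$ as $h\to0$, with $c\neq0$ and $\alpha$ rational. We call $\alpha$ its *exponent*, and put $\alpha=\infty$ in the first case.

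**Lemma 2.1:** Let $\Theta\subset\mathbb R^d$ be open and semialgebraic, and let $\varphi,\psi$ be semialgebraic vector functions of $(h,\theta)\in(0,1)\times\Theta$. For almost every $\theta$ and all sufficiently small $h$, both are $C^1$ near $(h,\theta)$, and the following hold.

(a) $\|D_\theta\varphi\|=O(\|\varphi\|)$ as $h\to0$.

(b) If $\psi$ is a function of $(h,\varphi)$, then $D_\theta\psi=\Lambda D_\theta\varphi$ for some matrix $\Lambda=\Lambda(h,\theta)$.

**Proof:** Off a nowhere dense semialgebraic set $\Sigma$, both maps are $C^1$, the map $(h,\varphi)$ has locally constant rank, and the components of $\varphi$ and their partial derivatives have locally constant signs. Since $\dim(\overline\Sigma\setminus\Sigma)<d$, almost every $\theta$ lies in an open box $\Theta'$ such that some $(0,h_0)\times\Theta'$ misses $\Sigma$. Countably many boxes suffice, so we work in one of them.

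By the constant rank theorem, every vector in $\ker D_\theta\varphi$ is tangent to a curve on which $(h,\varphi)$ is constant. Under the hypothesis of (b), it therefore lies in $\ker D_\theta\psi$. This proves (b).

For (a), let $g$ be a component of $\varphi$. On the box it vanishes either everywhere or nowhere, and only the second case needs attention. The set of $\theta$ for which $|\partial_jg/g|\to\infty$ as $h\to0$ is semialgebraic. If it had positive measure, it would contain a segment parallel to the $j$th axis. Since exponents are rational, $g$ would have the same exponent at two distinct points $\theta',\theta''$ of this segment. Then $\ln|g(h,\theta'')/g(h,\theta')|$ would stay bounded. But this is the integral of $\partial_jg/g$ between the two points. The integrand has constant sign, so Fatou's lemma shows that the integral is unbounded. Hence $\partial_jg/g$ is bounded as $h\to0$ for almost every $\theta$. ∎

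Fix a method with storage $M$. A *plan* consists of integers $0=k_1<\cdots<k_i$ and rationals $0<b_1<\cdots<b_i$. Its parameters are

$$\theta=(A_0,\Delta_1,w_1,\dots,\Delta_i,w_i).$$

Here $A_0$ ranges over an open ball whose closure lies in $\Omega$, while $\Delta_j\in\mathbb R^{n\times n}$ and $w_j\in\mathbb R^n$ have norm less than a constant $\kappa$ to be chosen later. Put $\xi_0=0$ and

(2.1) $\quad\delta_j=h^{b_j},\qquad A_j=A_{j-1}+\delta_j^{r-1}\Delta_j,\qquad \xi_j=\xi_{j-1}+\delta_j^rw_j,\qquad \ell_j(x)=A_j(x-\xi_j).$

The *formal run* of the plan is iteration (1.1) started at $x_0=0$, with $f(x_k)$ replaced by $\ell_j(x_k)$ for the largest $j$ such that $k_j\le k$. Its points and states are semialgebraic functions of $(h,\theta)$.

The next proof expresses an unknown matrix in the orthonormal basis generated by the method's own queries. This device is familiar from lower bounds for matrix-vector algorithms, e.g., [Braverman, Hazan, Simchowitz, & Woodworth, 2020]. We use it to compute one Jacobian determinant in two ways.

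**Lemma 2.2:** For any plan and almost every $\theta$, there is a $c>0$ such that, for small $h$, the formal run satisfies

(2.2) $\quad\displaystyle\prod_{t=1}^n\ \min_{0\le l<t}\|x_{k_i+l}-\xi_i\|\ \ge\ c\,\delta_i^{(r-1)M+rn}.$

**Proof:** Write $k=k_i$, $\delta=\delta_i$, and $B=A_i$. Define

$$F=[\,B,\ -Bw_i\,]\in\mathbb R^{n\times(n+1)},\qquad \hat x_l=\begin{pmatrix}\delta^{-r}(x_{k+l}-\xi_{i-1})\\1\end{pmatrix},$$

so that

(2.3) $\quad F\hat x_l=\delta^{-r}\ell_i(x_{k+l})\quad$ and $\quad\|\hat x_l\|\ge1$.

Apply the Gram–Schmidt process to $\hat x_0,\dots,\hat x_n$. Whenever a vector lies in the span already constructed, replace it by the first coordinate vector outside that span. This gives an orthonormal basis $v_1,\dots,v_{n+1}$ with $\hat x_l\in\operatorname{span}(v_1,\dots,v_{l+1})$. Let $y_t=Fv_t$, and let $g_t$ be the component of $y_t$ orthogonal to $y_1,\dots,y_{t-1}$.

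By (2.3) and induction, $h,z_k,\xi_{i-1},y_1,\dots,y_{t-1}$ determine the values returned at $x_k,\dots,x_{k+t-2}$, and hence the point $x_{k+t-1}$. Thus

(2.4) $\quad v_t$ is a function of $(h,z_k,\xi_{i-1},y_1,\dots,y_{t-1})$.

Fix a $\theta$ at which Lemma 2.1 applies to all these functions, and let $h$ be small. We choose $n(n+1)$ directions in parameter space and write $d$ for the derivative along any one of them.

The state $z_k$ does not depend on $\Delta_i$ or $w_i$, and $\partial z_k/\partial A_0$ has some rank $\mu\le M$. Choose a Frobenius-orthonormal basis of $\mathbb R^{n\times n}$ having $n^2-\mu$ members in the kernel of $\partial z_k/\partial A_0$. The directions are:

(i) $dA_0=E$, for each basis matrix $E$ in the kernel;

(ii) $d\Delta_i=E$, for each of the other $\mu$ basis matrices;

(iii) $dw_i$ equal to a column of $B^{-1}$.

In (i) and (ii) we also set $dw_i=-B^{-1}(dB)w_i$, so that the last column of $dF$ vanishes. All other components are zero. These directions remain bounded as $h\to0$, and each has $dz_k=0$ and $d\xi_{i-1}=0$. The corresponding matrices $dF$ are mutually orthogonal. Those in (ii) have norm $\delta^{r-1}$, and the others have norm 1.

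Let $J$ be the square matrix with one column $(dy_1,\dots,dy_{n+1})$ for each direction. By (2.4) and Lemma 2.1(b), there are matrices $\Lambda_{tl}$, common to all these directions, such that

$$dy_t=(dF)v_t+F\sum_{l<t}\Lambda_{tl}\,dy_l .$$

Thus $J$ is a unit lower triangular matrix times the matrix with columns $((dF)v_1,\dots,(dF)v_{n+1})$. Since the $v_t$ are orthonormal,

(2.5) $\quad|\det J|=\delta^{(r-1)\mu}\ge\delta^{(r-1)M}.$

We now bound this determinant from above. The $y_t$ are bounded, so Lemma 2.1(a) shows that all entries of $J$ are $O(1)$. Suppose $t\le n$ and $y_1,\dots,y_{t-1}$ are independent. Locally $g_t=y_t-\sum_{l<t}c_ly_l$, with $C^1$ coefficients $c_l$. Let the $n-t+1$ columns of $Q_t$ be an orthonormal basis of the orthogonal complement of $y_1,\dots,y_{t-1}$. Since $Q_t^Ty_l=0$ for $l<t$, Lemma 2.1(a) gives

(2.6) $\quad\displaystyle Q_t^Tdy_t-\sum_{l<t}c_lQ_t^Tdy_l=Q_t^Tdg_t=O(\|g_t\|).$

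If $g_t=0$, then (2.6) makes $J$ singular, contrary to (2.5). By induction, $y_1,\dots,y_n$ are independent and (2.6) holds for all $t\le n$.

For each $t\le n$, apply an orthogonal transformation to the $t$th block of rows of $J$, so that $n-t+1$ of these rows become $Q_t^Tdy_t$. Subtract from them the combination of earlier rows shown in (2.6). These operations preserve $|\det J|$, and the remaining rows are still $O(1)$. Hadamard's inequality yields

(2.7) $\quad\displaystyle|\det J|=O\Big(\prod_{t=1}^n\|g_t\|^{n-t+1}\Big)=O\Big(\prod_{t=1}^nV_t\Big),\qquad V_t=\|g_1\|\cdots\|g_t\|.$

Now $V_t$ is the product of the singular values of $F[v_1,\dots,v_t]$. All of them are $O(1)$. By (2.3), the least is at most $\|B\|\delta^{-r}\|x_{k+l}-\xi_i\|$ for every $l<t$. Substituting this in (2.7) and comparing with (2.5), we obtain (2.2). ∎

**Theorem 2.3:** Suppose a method (1.1) with storage $M$ has $T$-step order $p$, in the sense of (1.2), on some class $\mathcal F_r(\Omega)$. Then $p^{1/T}\le\bar\rho$, where $\bar\rho>1$ is defined by

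(2.8) $\quad\bar\rho+\bar\rho^{\,2}+\cdots+\bar\rho^{\,n}=(r-1)M+rn.$

**Proof:** Fix $\rho>\bar\rho$. We first show that $p\le\rho^{T+n}$. Only plans with $b_1=1/r$ and $k_i\le T$ will be used, so $i\le T+1$.

Let $\chi\in C^\infty(\mathbb R^n)$ equal 1 on the unit ball and vanish outside the ball of radius 2. For a plan, define $f_0=\ell_0$ and

$$f_j(x)=f_{j-1}(x)+\chi(y)\,[\ell_j(x)-\ell_{j-1}(x)],\qquad y=(x-\xi_{j-1})/\delta_j .$$

By (2.1), the added term equals $\delta_j^r\chi(y)(\Delta_jy-A_jw_j)$. Its derivatives in $x$ of orders $2,\dots,r$ are $O(\kappa)$, uniformly in the plan. We fix $\kappa$ so small that these derivatives of $f_i$ have norm at most 1.

For small $h$, the balls with centers $\xi_{j-1}$ and radii $\delta_j$ are nested, and the $j$th contains $\xi_j$ in its interior. By induction, $f_j=\ell_j$ on the $j$th ball. Hence $(f_i,\xi_i)\in\mathcal F_r(\Omega)$ for small $h$.

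There are countably many plans. We may therefore fix $A_0$ and $\Delta_j,w_j$, $1\le j\le T+1$, with $w_1\ne0$, so that Lemma 2.2 holds for all of them. The initial error $\|\xi_i\|$ then has exponent 1.

Call a plan *valid* if, for small $h$, its formal run agrees with the true run on $f_i$ through index $T$. Let $\alpha_k$ denote the exponent of $\|x_k-\xi_i\|$ in the formal run. We claim that a valid plan remains valid when we append a pair $(k_{i+1},b_{i+1})$ satisfying

(2.9) $\quad\alpha_k<b_{i+1}$ for $k<k_{i+1}$, and $\alpha_{k_{i+1}}>b_{i+1}$.

Indeed, the points preceding $x_{k_{i+1}}$ lie outside the support of $f_{i+1}-f_i$. The true run on $f_{i+1}$ therefore reaches the same state $z_{k_{i+1}}$ as the formal run. Moreover, $\|x_{k_{i+1}}-\xi_{i+1}\|=o(\delta_{i+1})$. By (1.2a) for $f_{i+1}$, all later points of the true run, through $x_T$, are also within $o(\delta_{i+1})$ of $\xi_{i+1}$. There $f_{i+1}=\ell_{i+1}$, which proves the claim. The exponents $\alpha_k$ with $k<k_{i+1}$ are unchanged, since the root moves by only $O(\delta_{i+1}^r)$. The same argument shows that the plan consisting of $k_1=0$, $b_1=1/r$ is valid.

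Suppose now that we have a valid plan with

(2.10) $\quad b_i\le\rho^{k_i}$, and $\alpha_k<b_i$ for $k<k_i$,

as is the case for $i=1$. Lemma 2.2 gives

$$\sum_{t=1}^n\ \max_{0\le l<t}\alpha_{k_i+l}\ \le\ [(r-1)M+rn]\,b_i\ <\ \sum_{t=1}^n\rho^tb_i .$$

Hence there is a $t$ with $1\le t\le n$ such that $\alpha_k<\rho^tb_i$ for all $k<k_i+t$. Choose a rational $b_{i+1}\in(b_i,\rho^tb_i)$ that exceeds all these $\alpha_k$ and differs from $\alpha_0,\dots,\alpha_T$.

If $\alpha_k>b_{i+1}$ for some $k\le T$, let $k_{i+1}$ be the least such $k$. Then $k_{i+1}\ge k_i+t$ and (2.9) holds, so the extended plan is valid and satisfies (2.10). This can happen at most $T$ times. We thus reach a valid plan with $\alpha_T<b_{i+1}\le\rho^{T+n}$. Applying (1.2b) to $f_i$ and letting $h\to0$ gives $p\le\rho^{T+n}$.

Finally, restart the method every $T$ steps by replacing its state with $Z(x)$, where $x$ is the current point. This is again a method with storage $M$, and it has $jT$-step order $p^j$ for every $j$. Therefore $p^j\le\rho^{jT+n}$. Letting $j\to\infty$ and then $\rho\to\bar\rho$ proves the theorem. ∎

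## 3. Local Convergence of a Perturbed Secant Method

We now show that Theorem 2.3 is nearly sharp. Fix $1\le s\le n$, and put

$$q=\lceil n/s\rceil,\qquad m=sq,\qquad K=m+q=q(s+1).$$

We append to $f$ the $m-n<s$ equations $Dx'=0$, where $D$ is a fixed diagonal matrix with distinct nonzero diagonal entries. Denote the enlarged map on $\mathbb R^m$ by $\tilde f$. One evaluation of $\tilde f$ costs one evaluation of $f$, at the point given by the first $n$ coordinates. Split the $m$ coordinates into $s$ groups of size $q$, and let the columns of $P\in\mathbb R^{m\times s}$ be the indicator vectors of the groups.

Let $\rho_s>1$ be the unique positive solution of

(3.1) $\quad\rho_s^K=2+\rho_s^{-1}+\rho_s^{-2}+\cdots+\rho_s^{-s}.$

Choose a rational $\rho\in(1,\rho_s)$. For $j\ge0$ and $1\le i\le q+1$, define

$$a_j=\max(1,\rho^{\,j-K+1}),\qquad d_j=a_{j+1}-a_j,\qquad b_{j,i}=\sum_{l=1}^{i-1}d_{j+l(s+1)-1}.$$

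The method uses a constant $R>0$ and fixed vectors $\omega_j,\zeta_j\in\mathbb R^m$. It is convenient to call the starting point $x_{-1}$; its appended coordinates are zero. The iteration is:

(3.2a) $\quad h=R\,\|\tilde f(x_{-1})\|$;

(3.2b) $\quad x_j=x_{-1}+h\omega_j$ for $0\le j\le s$;

(3.2c) $\quad g_j=x_j-\tilde f(x_j)+h^{a_j+b_{j,q+1}}\zeta_j\quad$ and $\quad c_j=P^T\tilde f(x_j)$ for $j\ge0$;

(3.2d) $\quad$ for $k\ge s$, solve $\sum_j\alpha_j=1$, $\ \sum_j\alpha_jc_j=0$, with sums over $k-s\le j\le k$;

(3.2e) $\quad x_{k+1}=\sum_j\alpha_jg_j$.

If (3.2d) is singular, we set $x_{k+1}=x_k$. Between evaluations we keep $h$, the next point, and at most $s$ pairs $(g_j,c_j)$. Thus (3.2) is a method with storage

(3.3) $\quad(s+1)m+s^2+1\le(s+1)n+2s^2.$

Without the terms $\zeta_j$, the recurrence is an old one. For $s=1$, it reads $x_{k+1}=x_k-H_kf(x_k)$, where $H_k$ is the matrix of the form $I+cP^T$ that satisfies the latest secant equation. This is the member of Broyden's family mentioned in Section 1. For $s=n$ it is Wolfe's secant method, and for general $s$ it is the recurrence underlying IDR($s$). The new terms are chosen to dominate the nonlinear part of $f$. As a result, the nonlinearity cannot drive the systems (3.2d) toward degeneracy.

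**Theorem 3.1:** Let $s$ and $\rho$ be as above, and let $T\ge K$. There are vectors $\omega_j,\zeta_j$ and a nonzero polynomial $\Phi$ on $\mathbb R^{n\times n}$ with the following property. Let $\mathcal K$ be a compact set on which $\Phi$ does not vanish, and let $\lambda>0$. If $R$ is large enough, then (3.2) has $(T+1)$-step order $\rho^{T-K+1}$ on the class of problems satisfying

(3.4) $\quad\|f(x)-A(x-x^*)\|\le\lambda\|x-x^*\|^2$ for all $x$, with $A\in\mathcal K$.

**Proof:** We rescale the errors so that (3.2) has a limit as $h\to0$, and then exhibit one matrix for which the limiting iteration does not degenerate.

The $d_j$ are nonnegative and nondecreasing, and they vanish for $j\le K-2$. Hence $b_{j,i}$ is nondecreasing in each index, and

(3.5) $\quad b_{j,1}=0,\qquad b_{j,i}=0\ \ (j\le s,\ i\le q),\qquad b_{k-s,i+1}=d_k+b_{k+1,i}.$

Moreover, $d_j\le(\rho-1)\rho^{\,j-K+1}$. Since $\rho<\rho_s$,

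(3.6) $\quad\displaystyle b_{j,q+1}\le a_j(\rho-1)\sum_{l=1}^q\rho^{\,l(s+1)-1}=a_j\,\frac{\rho^K-1}{1+\rho^{-1}+\cdots+\rho^{-s}}<a_j.$

Let $\tilde A=\operatorname{diag}(A,D)$, $G=I-\tilde A$, and $C=P^T\tilde A$. Suppose that

(3.7) $\quad A$ and the matrix with block rows $C,CG,\dots,CG^{q-1}$ are nonsingular.

We pass to the observer form of linear control theory [Luenberger, 1967]. Define $W\in\mathbb R^{m\times s}$ by $CG^iW=0$ for $0\le i<q-1$ and $CG^{q-1}W=I$. The matrix $[G^{q-1}W,\dots,GW,W]$ is nonsingular, because multiplying it on the left by the block matrix in (3.7) gives a unit lower triangular matrix. Every $u\in\mathbb R^m$ thus has a unique expansion

$$u=\sum_{i=1}^qG^{q-i}Wu^{(i)},\qquad u^{(i)}\in\mathbb R^s.$$

With $L=G^qW$ and $N=G-LC$, we have

$$Cu=u^{(1)},\qquad (Nu)^{(i)}=u^{(i+1)}\ \ (i<q),\qquad (Nu)^{(q)}=0.$$

Let $\varepsilon_j\in\mathbb R^m$ be the error of $x_j$. By (3.2d), we may replace $g_j$ by $g_j-Lc_j$ in (3.2e). Together with (3.4), this gives

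(3.8) $\quad\displaystyle\varepsilon_{k+1}=\sum_j\alpha_j\big[N\varepsilon_j+h^{a_j+b_{j,q+1}}\zeta_j+O(\|\varepsilon_j\|^2)\big],\qquad c_j=\varepsilon_j^{(1)}+O(\|\varepsilon_j\|^2).$

Write $\varepsilon_j^{(i)}=h^{a_j+b_{j,i}}U_j^{(i)}$ and, at step $k$, $\alpha_j=h^{a_k-a_j}\beta_j$. As long as the $U_j^{(i)}$ are bounded, (3.6) shows that $\|\varepsilon_j\|^2=o(h^{a_j+b_{j,q+1}})$. By (3.5), equations (3.2d) and (3.8) then become

(3.9a) $\quad\displaystyle\sum_jh^{a_k-a_j}\beta_j=1,\qquad\sum_j\beta_j\big(U_j^{(1)}+o(1)\big)=0,$

(3.9b) $\quad\displaystyle U_{k+1}^{(i)}=\sum_j\beta_j\Big[h^{b_{j,i+1}-b_{k-s,i+1}}U_j^{(i+1)}+h^{b_{j,q+1}-b_{k-s,i+1}}\big(\zeta_j^{(i)}+o(1)\big)\Big],$

where the first term in brackets is absent for $i=q$. For small initial errors, (3.4) gives $\|\varepsilon_{-1}\|\le2\|A^{-1}\|h/R$. The initial values are therefore

(3.9c) $\quad U_j^{(i)}=\omega_j^{(i)}+O(1/R),\qquad 0\le j\le s.$

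Every power of $h$ in (3.9) has a nonnegative exponent. We obtain the *limiting iteration* by deleting the terms $o(1)$ and $O(1/R)$ and replacing each power of $h$ by its limit, 0 or 1. For this iteration, put

$$\bar\varepsilon_k=\sum_{i\le q:\ b_{k,i}=0}G^{q-i}WU_k^{(i)}.$$

Call $A$ *regular* if (3.7) holds, the limiting systems (3.9a) are nonsingular for $s\le k<T$, and for each $0\le k\le T$ the first $n$ coordinates of $\bar\varepsilon_k$ are not all zero.

We next choose $\omega_j$ and $\zeta_j$ so that one matrix $A^\circ$ is regular. Take $A^\circ$ diagonal, such that $\tilde A$ has distinct nonzero diagonal entries. After permutations, the block matrix in (3.7) splits into $s$ Vandermonde matrices with rescaled columns, so (3.7) holds.

In the coordinates belonging to $A^\circ$, let $\zeta_j^{(i)}=0$ for $i<q$, and denote $\zeta_j^{(q)}$ by $U_j^{(q+1)}$. We prescribe $U_0^{(1)},\dots,U_{s-1}^{(1)}$ to be the coordinate vectors of $\mathbb R^s$, and set $U_k^{(1)}=-U_{k-s}^{(1)}$ for $k\ge s$. The solutions of the homogeneous equations in the limiting system (3.9a) are then the multiples of $(1,0,\dots,0,1)$. The remaining equation has coefficients 0 or 1, and its last coefficient is 1. So the system is nonsingular, and its solution has $\beta_{k-s}=\beta_k\in\{\frac12,1\}$, with all other entries zero. The limit of (3.9b) reduces to

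$$U_{k+1}^{(i)}=\beta_k\big(U_{k-s}^{(i+1)}+\tau_{k,i}U_k^{(i+1)}\big),\qquad\tau_{k,i}\in\{0,1\},\quad s\le k<T.$$

For $i=1,\dots,q$ in turn, set $U_j^{(i+1)}=0$ for $j\ge T-s$ and solve these equations backward for $U_{T-s-1}^{(i+1)},\dots,U_0^{(i+1)}$. This determines the $\zeta_j$. Taking $\omega_j^{(i)}=U_j^{(i)}$ for $j\le s$, we obtain a run of the limiting iteration in which all the systems are nonsingular.

To meet the last requirement of regularity, multiply every $U_j^{(i)}$, $1\le i\le q+1$, by one nonsingular $s\times s$ matrix $S$. This changes neither the $\beta_j$ nor the nonsingularity of the systems. The vector $\bar\varepsilon_k$ is linear in $S$, and $C\bar\varepsilon_k=SU_k^{(1)}$ ranges over $\mathbb R^s$ as $S$ ranges over all matrices. The possible values of $\bar\varepsilon_k$ thus form a space of dimension at least $s>m-n$. Hence its first $n$ coordinates vanish only on a proper subspace of matrices $S$. We choose a nonsingular $S$ outside these $T+1$ subspaces. Then $A^\circ$ is regular.

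Now keep $\omega_j$ and $\zeta_j$ fixed and let $A$ vary. All quantities in the limiting iteration are rational functions of $A$ that are defined at $A^\circ$. Consequently there is a polynomial $\Phi$ with $\Phi(A^\circ)\ne0$ such that $\Phi(A)\ne0$ implies regularity.

On $\mathcal K$, the limiting $U_k^{(i)}$ and the inverses of the limiting systems are bounded, and the first $n$ coordinates of $\bar\varepsilon_k$ have norm bounded away from zero. Induction over the finitely many steps shows that the solution of (3.9) exists and is uniformly as close as we please to the limiting one, provided $R$ is large and $h$ is small. Fix such an $R$. The errors in the original $n$ variables then satisfy

$$c\,h^{a_k}\le e_k\le c^{-1}h^{a_k}\quad(0\le k\le T),\qquad c\,h\le e_{-1}\le c^{-1}h,$$

with one constant $c>0$ for the whole class. Since $1=a_0\le a_1\le\cdots\le a_T=\rho^{T-K+1}$, both parts of (1.2) follow. If $h=0$, the method stays at the root. ∎

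The class (3.4) with $\lambda=\frac12$ contains $\mathcal F_r(\Omega)$ whenever $\Omega\subset\mathcal K$, so Theorems 2.3 and 3.1 may be compared directly. Fix $r\ge2$. Let $\rho^*(n,M)$ be the supremum of $p^{1/T}$ over all methods with storage $M$ that have $T$-step order $p$ on some $\mathcal F_r(\Omega)$.

**Corollary 3.2:** Put $\sigma=M/n$ and $\nu=(r-1)\sigma+r$.

(a) Always $(\rho^*)^n\le1+2\nu\ln\nu$.

(b) If $M\ge2n+2$, then $\rho^*\ge\rho_1>2^{1/(2n)}$. Moreover, $\rho_1^{2n}\to3$ as $n\to\infty$.

(c) If $4n\le M\le n^2$, then $n\ln\rho^*=\ln\sigma+O(\ln\ln\sigma)$, with a constant depending only on $r$.

(d) If $\sigma\to\infty$ and $\sigma\ln\sigma=o(n)$, then $(\rho^*)^n\ge(1-o(1))\,\sigma$.

**Proof:** Let $x=n\ln\bar\rho$. Comparing the sum in (2.8) with an integral gives $\nu\ge(e^x-1)/x\ge e^{x/2}$. Thus $x\le2\ln\nu$ and $e^x\le1+\nu x$, which proves (a).

Letting $T\to\infty$ and $\rho\to\rho_s$ in Theorem 3.1 shows that $\rho^*\ge\rho_s$ whenever $M\ge(s+1)n+2s^2$. For $s=1$, equation (3.1) reads $\rho_1^{2n}=2+\rho_1^{-1}$, which proves (b).

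In general, (3.1) gives $(s+1)\rho_s^{-s}\le\rho_s^K\le s+2$, while $n\le K\le n+s+n/s$. Hence

(3.10) $\quad n\ln\rho_s\ge\ln(s+1)-\Big(\dfrac{2s}n+\dfrac1s\Big)\ln(s+2).$

For (c), take $s=\max(1,\lfloor\sigma/(4\ln\sigma)\rfloor)$. The storage is at most $4sn\le M$, and the last term of (3.10) is $O(1)$ because $\sigma\le n$. So $n\ln\rho^*\ge\ln\sigma-\ln\ln\sigma-O(1)$, and (a) supplies the matching upper bound. For (d), the bound (3.3) permits $s=(1-o(1))\sigma$, and the last term of (3.10) tends to zero. ∎

## 4. Concluding Remarks

Gay observed that $(\ln2)/(2n)$ would be the lowest efficiency in Brent's comparison. Corollary 3.2 shows how far that figure can be improved within the class described by (1.1) and (1.2). With a bounded number of stored vectors it can be improved by a constant factor, and by no more. With $M=n^{1+\vartheta}$ stored numbers, for fixed $0<\vartheta\le1$, the best efficiency is $(\vartheta+o(1))(\ln n)/n$. In particular, matching the efficiency of Shamanskii's method asymptotically requires $n^{2-o(1)}$ stored numbers. None of these conclusions changes if $f$ has any fixed number of additional bounded derivatives, or if $f'(x^*)$ is known in advance to lie in a small ball.

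The equation (3.1) connects the two ends of this range. For $s=1$ it gives an order slightly below 3 over $2n$ evaluations when $n$ is large, using $2n+2$ stored numbers. For $s=n$ it reduces to the secant equation $\rho^n(\rho-1)=1$. We offer (3.2) as a proof that these orders can be approached, and make no practical claim for it. It excludes an algebraic set of Jacobians, and we have not estimated its constants or its region of convergence.

Two questions remain open. First, although the efficiency is determined asymptotically, the order over $n$ evaluations is not. In the range of Corollary 3.2(d), our bounds place it between $(1-o(1))M/n$ and a multiple of $(M/n)\ln(M/n)$. Second, the proof of Theorem 2.3 uses (1.2a) to keep the method from returning to points far from the root, where it could read old function values again. We do not know whether the theorem holds without this condition.
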